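# Instability of the one-level RAS–PML iteration for the Helmholtz equation on fine checkerboards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent experiments suggest that the one-level restricted additive Schwarz iteration with perfectly matched layers (RAS–PML) solves the Helmholtz equation in $O(k)$ steps when the overlaps and layers have width $O(k^{-1}\log k)$. We prove that this stationary iteration becomes unstable at high frequency. We work at the PDE level in dimension $d=2,3$, on uniform checkerboards with cells of side $H$. The PML profile and partition of unity are smooth, and the overlap and PML widths are fixed small fractions of $H$. For $H\asymp k^{-1}\log k$ and constant wave speed, there is a source whose residual grows by a factor at least $\exp(ak/(\log k)^{d+1})$, $a>0$, before it reaches the boundary. For the same $H$, there is a fixed smooth nontrapping wave speed, arbitrarily close to $1$, for which the iteration diverges along a sequence $k\to\infty$. For constant wave speed and $H\asymp k^{-\alpha}$, $2/3<\alpha<1$, the worst-case growth exceeds every power of $k$. The results cover both the nonsymmetric and the symmetric form of the PML. The proof computes the preimage of a plane wave under the preconditioner. Its mean contains a term, created by the cross points, that moves a Bloch eigenvalue out of the unit disc.

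## 1. Introduction

A one-level Schwarz iteration moves information by one layer of subdomains per step. On a checkerboard with $n$ subdomains in each direction, it therefore needs at least a multiple of $n$ steps. Exact transparent transmission conditions attain this count on strips [4]. For constant wave speed, PML conditions attain it on a fixed checkerboard as $k\to\infty$ [3].

For parallel computing, $n$ should grow with $k$, so that the local problems stay small. Xie et al. [1, 2] take $n$ proportional to $k$ and use overlaps and PMLs of width $O(k^{-1}\log k)$. They observe $O(k)$ Richardson iterations on systems with up to $1.47\times10^9$ unknowns. The convergence theorem in [1] concerns a nested method with accurate inner solves, and it assumes contraction at every level. The behaviour of the one-level iteration as $k\to\infty$ was left open.

One might expect it to suffice that the PML error be a large negative power of $k$, which logarithmic widths can achieve [8, 11]. We show that this does not suffice. The cross points amplify certain waves slightly at each step, and the gain accumulates as these waves cross the domain.

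### 1.1. Related Work

The closest result is that of Galkowski, Gong, Graham, Lafontaine and Spence [3]. For a fixed decomposition and a smooth nontrapping wave speed, they prove that the error is $O(k^{-\infty})$ after a fixed number of steps. They leave open the dependence on the geometric parameters. We use their local resolvent estimate and their idea of following rays through the subdomains.

The dependence on the number of subdomains has mainly been studied on strips, by Fourier analysis [5], block Toeplitz matrices [6] and impedance-to-impedance maps [7]. Strips have no cross points. Leng and Ju [9] treat checkerboards with an additive method that transfers residuals direction by direction. That is a different iteration, and our results do not apply to it.

Several ideas below have precedents. Extracting the forward-going part of a wave on an interface is familiar from source transfer and polarized traces [8, 10]. Nonresonant quasimomenta are a standard tool for periodic Schrödinger operators [13]. The link between transient growth and sensitive spectra is the subject of [14]. Our perturbation of the medium acts like the grating of a distributed feedback laser [15].

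### 1.2. The contributions of the present paper

Let $H=1/n$ and $K=kH$. All results are at the PDE level. They assume that $K$ is sufficiently large and that the subdomains have a fixed smooth shape (Assumption 2.1). The letter $a$ denotes a positive constant.

1. **An unstable Bloch wave.** For constant wave speed on the infinite checkerboard, the iteration has a Bloch eigenvalue of modulus at least $1+aK^{-d}$. This holds for every admissible PML profile, partition of unity and restriction weight, and for every fixed nonzero relaxation parameter.

2. **Growth of the residual.** For constant wave speed on the bounded domain, the residual can grow by $\exp(anK^{-d})$, up to a power of $n$. In both dimensions, the worst-case growth exceeds every power of $k$ when $H\asymp k^{-\alpha}$ and $2/3<\alpha<1$.

3. **Divergence in nontrapping media.** If $n\ge K^{2d+2}$, an exponentially small smooth perturbation of a constant wave speed makes the spectral radius exceed one. With logarithmic widths, divergence occurs for one fixed nontrapping medium along a sequence $k\to\infty$. The convergence theorem of [3] therefore does not extend to these decompositions, whatever number of steps is allowed.

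### 1.3. Paper Organization

Section 2 defines the method. Section 3 states the results and then proves them. Section 4 relates them to the experiments of [1], and Section 5 concludes.

## 2. Problem formulation and the RAS–PML method

### 2.1. The Helmholtz problem

Let $d\in\{2,3\}$. We consider $k^{-2}\Delta u+c^{-2}u=-f$ with the Sommerfeld condition. The wave speed $c$ is smooth and positive, and $f$ and $1-c$ are supported in an open unit cube $\Omega_{\rm int}$.

We divide the cube into $n^d$ cells and dilate by $n$. From now on $\Omega_{\rm int}=(0,n)^d$, the cells have side $1$, and the wavenumber is $K=k/n$. A Cartesian PML of width $\kappa$ and profile $g$ gives $\Omega=(-\kappa,n+\kappa)^d$. After rescaling $f$, the problem is to find $u\in H^1_0(\Omega)$ with
$$
Pu=f,\qquad P=-\sum_{l=1}^d\Big(\frac{1}{1+ig'(-x_l)+ig'(x_l-n)}\,\partial_l\Big)^2-K^2c^{-2}.
$$

We write $\|v\|_{H^s_K}^2=\sum_{|\alpha|\le s}\|(K^{-1}\partial)^\alpha v\|_{L^2}^2$, and $H^{-1}_K$ is the dual of $H^1_0$ with this norm. The constants $a,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $K$ or $n$.

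### 2.2. The RAS–PML method

**Assumption 2.1 (fixed shape).** The following data are independent of $K$ and $n$.

- The widths satisfy $0<\delta'<\delta\le1/8$ and $0<\kappa\le1/4$.
- The profile $g\in C^\infty(\mathbb R)$ vanishes on $(-\infty,0]$ and has $g'>0$ on $(0,\infty)$. It is affine on $[\kappa_{\rm lin},\infty)$ for some $\kappa_{\rm lin}<\kappa$.
- The step $\sigma\in C^\infty(\mathbb R;[0,1])$ satisfies $\sigma(t)+\sigma(-t)=1$ and $\operatorname{supp}\sigma\subset(-\delta',\infty)$.
- The weight $\varpi_0\in C^\infty(\mathbb R;[0,1])$ satisfies $\varpi_0(t)=\varpi_0(1-t)$. It is nondecreasing on $(-\infty,0]$ and equals $1$ near $[-\delta',1+\delta']$.

In the original variables, the overlap extension is $\delta H$ and the PML width is $\kappa H$.

**Cartesian covering.** For the cell $j+[0,1]^d$, let
$$
I_j=j+(-\delta,1+\delta)^d,\qquad Q_j=j+(-\delta-\kappa,1+\delta+\kappa)^d .
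$$
Put $\gamma(t)=1+ig'(-\delta-t)+ig'(t-1-\delta)$. The local operator on $H^1_0(Q_j)$ is
$$
P_j=-\sum_{l=1}^d\big(\gamma(x_l-j_l)^{-1}\partial_l\big)^2-K^2c^{-2}.
$$
The partition of unity is $\chi_j(x)=\prod_l\chi(x_l-j_l)$, where $\chi(t)=\sigma(t)-\sigma(t-1)$.

We also allow a restriction weight $\varpi_j(x)=\prod_l\varpi(x_l-j_l)$. There are two choices, each with an associated number $\theta$:
$$
\varpi=\varpi_0,\quad\theta=\varpi_0(-\delta),\qquad\text{or}\qquad\varpi=\varpi_0/\gamma,\quad\theta=0. \tag{2.1}
$$
On a side of a cell that lies in $\partial\Omega_{\rm int}$, there is no overlap extension. The subdomain inherits the global PML there, and the corresponding factors of $\chi_j$ and $\varpi_j$ are continued by $1$.

**RAS–PML iteration.** With relaxation parameter $\tau\in\mathbb C\setminus\{0\}$, the iteration is
$$
u^{m+1}=u^m+\tau Br^m,\qquad r^m=f-Pu^m,\qquad B=\sum_j\chi_jP_j^{-1}\varpi_j. \tag{2.2}
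$$
For $\tau=1$, errors are propagated by $E=I-BP$ and residuals by $W=I-PB$.

The iteration of [1, 3] is the case $\tau=1$, $\varpi\equiv1$. Multiplying the global and local equations by their Jacobians, as in the complex symmetric form of the PML, gives $\varpi=1/\gamma$. A weight $\varpi_0$ supported in $(-\delta,1+\delta)$ keeps the residual out of the local PMLs.

We use the following estimate, rewritten in our normalization.

**Lemma 2.2** ([3, Lemma 4.5]). *Let $c\equiv1$. For sufficiently large $K$, each $P_j$ is invertible, and*
$$
\|P_j^{-1}F\|_{H^1_K(Q_j)}\lesssim K^{-1}\|F\|_{H^{-1}_K(Q_j)}.
$$

The constant is uniform in $j$, because there are only finitely many boxes up to translation.

## 3. Instability of the RAS–PML iteration and its analysis

Assumption 2.1 is in force throughout.

### 3.1. The periodic method

On the *infinite checkerboard* we take $c\equiv1$ and $P=-\Delta-K^2$ on $\mathbb R^d$, and we sum over $j\in\mathbb Z^d$ in (2.2). For $\xi\in\mathbb R^d$ define
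$$
Y_\xi=\{r\in L^2_{\rm loc}: r(x+w)=e^{i\xi\cdot w}r(x)\text{ for }w\in2\mathbb Z^d\},\qquad X_\xi=Y_\xi\cap H^2_{\rm loc}.
$$
Period $2$ will be convenient in Section 3.5. We give $Y_\xi$ the $L^2$ inner product of a period cube, normalized so that $e_\xi=e^{i\xi\cdot x}$ has norm one. We set
$$
D=K^{-1}P,\qquad \|u\|_X=\|u\|+\|Du\|.
$$

### 3.2. Main results

**Theorem 3.1 (Bloch instability).** *There are $a,K_0>0$ with the following property. For all $K\ge K_0$ and $\tau\ne0$, there are $\xi\in\mathbb R^d$ and an eigenvalue $\lambda$ of $BP$ on $X_\xi$ such that*
$$
\operatorname{Re}(\tau\lambda)\le-a|\tau|K^{-d}.
$$
*In particular, $|1-\tau\lambda|\ge1+a|\tau|K^{-d}$.*

The remaining results concern the bounded domain $\Omega$.

**Theorem 3.2 (growth of the residual).** *Let $c\equiv1$, $u^0=0$, $K\ge K_0$ and $n\ge20$.*

*(a) For each $\tau\neq0$ there is $f\ne0$, supported in $2^d$ cells at the centre of $\Omega$, such that*
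$$
\|r^m\|_{L^2}\ge a\,m^{-d/2}\big(1+a|\tau|K^{-d}\big)^m\|f\|_{L^2},\qquad1\le m\le n/4 .
$$

*(b) Let $\tau=1$ and $N>0$. If $K$ is sufficiently large, depending on $N$, and $n\ge(K\log K)^2$, then $\|r^m\|_{L^2}\ge K^N\|f\|_{L^2}$ for some such $f$ and some $m\le n/4$.*

If $H\asymp k^{-\alpha}$, then $n\asymp k^\alpha$ and $K\asymp k^{1-\alpha}$. Part (b) therefore gives growth beyond every power of $k$ for $2/3<\alpha<1$.

**Theorem 3.3 (divergence).** *Let $c_0$ be a fixed wave speed on the original unit cube. Suppose that $c_0$ is even about the centre and equals $1$ near the centre. There are $a,C,K_0>0$, depending on $c_0$, such that the following holds whenever $K\ge K_0$ and $n\ge K^{2d+2}$.*

*There is a smooth real function $V$, even about the centre and zero near it. It is supported in at most two cells, within the concentric cube of half the side length, and $|\partial^\alpha V|\le C_\alpha k^{|\alpha|}$ in the original variables. If $E_t$ is the error operator for $c^{-2}=c_0^{-2}+tV$, then its spectral radius satisfies*
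$$
\operatorname{spr}(E_t)\ge1+aK^{-d}
$$
*for all $t\in[\exp(-anK^{-d}),\,a/K]$ outside a set $Z$ with $\int_Zdt/t\le C\log K$.*

The whole interval has logarithmic measure $\asymp nK^{-d}\ge K^{d+2}$. Thus $Z$ is a vanishing fraction of it as $K\to\infty$.

**Corollary 3.4 (logarithmic widths).** *Fix $C_*>0$, and let $n=\lceil k/(C_*\log k)\rceil$, $\tau=1$ and $u^0=0$.*

*(a) For $c\equiv1$ and all large $k$, there are $f\neq0$ and $m\le n/4$ with $\|r^m\|_{L^2}\ge\exp(ak/(\log k)^{d+1})\|f\|_{L^2}$.*

*(b) Fix any sequence $k\to\infty$. Every $C^\infty$ neighbourhood of $1$ contains a nontrapping wave speed, independent of $k$, such that $\operatorname{spr}(E)>1$ for infinitely many $k$ in the sequence. For these $k$, the iterates are unbounded for every $f$ outside a proper closed subspace of $L^2(\Omega)$.*

### 3.3. Proof of the Bloch instability

We first show that $B$ is invertible, so that $BPu=\lambda u$ becomes $Pu=\lambda B^{-1}u$. For $|\xi|$ close to $K$, this suggests an eigenvalue
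$$
\lambda\approx\frac{|\xi|^2-K^2}{\langle B^{-1}e_\xi,e_\xi\rangle}.
$$
The numerator takes both signs. Stability for $\tau=1$ would therefore require a purely imaginary denominator. We compute the real part of the denominator and then justify the approximation.

#### 3.3.1. Propagation along rays

Let $K\to\infty$ along a sequence, and let $\operatorname{Op}$ be a properly supported semiclassical quantization with parameter $1/K$. A sequence $v$ that is bounded in $L^2_{\rm loc}$ is *small* at $(x,\omega)$ if $\|\operatorname{Op}(b)v\|_{L^2}\to0$ for some $b\in C_c^\infty(\mathbb R^{2d})$ with $b(x,\omega)\ne0$. A polynomially bounded sequence is *negligible* at $(x,\omega)$ if this norm is $O(K^{-\infty})$. Both are open conditions on $(x,\omega)$.

**Lemma 3.5.** *Let $\widetilde P=P_j$ and $O=I_j$. Alternatively, let $O=\{x_2>-\delta\}$ and let $\widetilde P$ be stretched only in $x_2<-\delta$. Let $x(t)=x_0+t\omega$, with $|\omega|=1$ and $x(t)\in O$ for $0<t\le T$. Suppose that $K^{-1}\widetilde Pv$ is small at $(x(t),\omega)$ for $0\le t\le T$, and that either*

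*(i) $x_0\in O$ and $v$ is small at $(x_0,\omega)$, or*

*(ii) $x_0\in\partial O$.*

*Then $v$ is small at $(x(t),\omega)$ for $0\le t\le T$. The same holds with "negligible" in place of "small".*

*Proof.* The principal symbol of $K^{-2}\widetilde P$ is $\sum_l\omega_l^2/\gamma_l^2-1$, where $\gamma_l$ is the $l$th stretching factor. Its imaginary part is nonpositive. The propagation estimate [12, Theorem E.47] bounds $v$ microlocally at a point by three terms: $v$ at an earlier point of the bicharacteristic of the real part, $K^{-1}\widetilde Pv$ along the arc between them, and $O(K^{-\infty})\|v\|$. This proves (i).

In case (ii), the line crosses a face transversally. Just before $x_0$, the bicharacteristic has $\omega_l\ne0$ and $\operatorname{Im}\gamma_l>0$ for some $l$, so the symbol is nonzero. By openness and the elliptic estimate [12, Theorem E.33], $v$ is small, respectively negligible, there. We propagate from that point. ∎

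Within $O$, all frequencies with $|\omega|\ne1$, including fibre infinity, are controlled by the elliptic estimate. It will therefore be enough to examine unit directions.

#### 3.3.2. Invertibility of the preconditioner

**Proposition 3.6.** *For large $K$, the map $KB:Y_\xi\to X_\xi$ is invertible. It and its inverse $A$ are bounded uniformly in $K$ and $\xi$.*

*Proof.* Put $u_j=KP_j^{-1}\varpi_jr$ and $v=\sum_j\chi_ju_j=KBr$. Since $Pu_j=Kr$ near $\operatorname{supp}\chi_j$,
$$
r=Dv-\sum_jK^{-1}[P,\chi_j]u_j. \tag{3.1}
$$
Together with Lemma 2.2, this shows that $KB$ is bounded. It also shows that $(P+i)B$ is the identity plus a compact operator on $Y_\xi$. It remains to prove $\|r\|\lesssim\|v\|_X$.

Suppose this fails. Then, along a sequence $K\to\infty$, we have $\|r\|=1$ and $\|v\|_X\to0$. The $u_j$ are bounded in $H^1_K$.

Fix a line $x(t)=x_0+t\omega$ with $|\omega|=1$. Call $j$ *active* at $t$ if $x(t)\in\operatorname{supp}\chi_j$. Call $t$ *good* if every active $u_j$ is small at $(x(t),\omega)$. The good times form an open set, and by (3.1) $r$ is small at every good time. For active $j$ we also have
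$$
u_j=v+\sum_{i\text{ active}}\chi_i(u_j-u_i)\quad\text{near }x(t).
$$
Hence $t$ is good as soon as the differences of the active local solutions are small.

*There are good times arbitrarily far in the past.* Choose $t_0$ such that $\operatorname{dist}(x_l(t_0),\mathbb Z)>\delta$ whenever $\omega_l\ne0$. This is possible because the excluded times have density at most $2d\delta<1$.

Two indices $i,j$ active at $t_0$ can differ only in coordinates with $\omega_l=0$. In those coordinates, both subdomains are unstretched and have weight $1$ along the line. So the line enters $I_i$ and $I_j$ at the same point. Moreover $P_i=P_j$ and $\varpi_i=\varpi_j$ near the segment from that point to $x(t_0)$. Lemma 3.5(ii), applied to $u_i-u_j$, shows that $t_0$ is good.

*Every later time is good.* Otherwise, let $t_*>t_0$ be the first time that is not good. Then $r$ is small on $[t_0,t_*)$. Let $j$ be active at $t_*$.

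- If the line enters $I_j$ at or after $t_0$, apply Lemma 3.5(ii) to $u_j$.
- If it enters earlier, the choice of $t_0$ implies that $j$ is active at $t_0$. Apply Lemma 3.5(i) to $u_j$.

In both cases $u_j$ is small just before $t_*$. Differences of active solutions solve the homogeneous equation near $x(t_*)$, so they are small at $t_*$ as well. Thus $t_*$ is good, a contradiction.

Every $u_j$ is therefore small on $\operatorname{supp}\chi_j\times S^{d-1}$. Since $K^{-2}Pu_j=r/K\to0$ near $\operatorname{supp}\chi_j$, ellipticity and compactness give $u_j\to0$ in $H^1_K$ there. Now (3.1) gives $r\to0$, contradicting $\|r\|=1$. ∎

#### 3.3.3. Local solves for modulated plane waves

Let $\delta_0=\operatorname{dist}(\operatorname{supp}\sigma,-\delta')$ and $s_*=1+2/\delta_0$. Let $\mathcal D$ be the set of unit vectors with
$$
\omega_2>0,\qquad s:=\omega_1/\omega_2\in[2,s_*],\qquad|\omega_3|\le\delta_0/4\ \text{ if }d=3.
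$$
In this subsection and the next, $\xi=K\omega$ with $\omega\in\mathcal D$, and $(x,y)$ stands for $(x_1,x_2)$. We write $\equiv$ for equality up to $O(K^{-\infty})$ in $H^2_{\rm loc}$, uniformly in $\omega$. We call $v=e_\xi\varphi(x,y)$ *regular* if $\varphi$ stays in a bounded subset of $C_c^\infty(\mathbb R^2)$.

A source in the lower layer of a subdomain with $j_2=0$ will enter the solution with the effective weight
$$
\psi_\beta(t)=\varpi(t)\gamma(t)e^{-\beta g(-\delta-t)},\qquad-2\delta\le t\le-\delta',
$$
where $\beta\asymp K$ is the normal frequency. We have $\psi_\beta(-\delta')=1$ and $\psi_\beta(-2\delta)=O(K^{-\infty})$. Also
$$
\|(K\partial_\beta)^l\psi_\beta'\|_{L^1}\le C_l,\qquad\|\partial_\beta\psi_\beta\|_{L^1}=o(1/K). \tag{3.2}
$$
The first bound holds because $g$ is monotone, so that $(Kg)^le^{-\beta g}$ has bounded variation. The second follows from dominated convergence.

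Let $\widehat\varphi(\eta,t)$ be the Fourier transform in $x$, and let $\beta(\eta)=(\xi_2^2-2\xi_1\eta-\eta^2)^{1/2}$. Define
$$
\mathcal M_2v=\frac{e_\xi}{2\pi}\int_{\mathbb R}\int_{-2\delta}^{-\delta'}e^{i\eta x+i(\beta-\xi_2)(y-t)}\,\frac{(\beta+\xi_2)\widehat\varphi-i\partial_t\widehat\varphi}{2\beta}\,\psi_\beta'(t)\,\zeta(\eta/K)\,dt\,d\eta. \tag{3.3}
$$
Define $\mathcal M_1$ by exchanging the two coordinates. Here $\zeta\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. Its support is so small that every wave vector in $\mathcal M_1$ or $\mathcal M_2$ has its first two components of order $K$ and in the cone
$$
\mathcal C=\{(x,y):y\ge0,\ 3y/2\le x\le2s_*y\}.
$$

**Lemma 3.7.** *Let $v=e_\xi\varphi$ be regular.*

*(a) $P\mathcal M_2v=0$. All derivatives of $e_{-\xi}\mathcal M_2v$ are bounded and rapidly decreasing in $x$, locally uniformly in $y$. For $y\ge-\delta'$ they are $O((K\langle x\rangle)^{-\infty})$ at positive distance from $(\operatorname{supp}\varphi\cap\{y\le-\delta'\})+\mathcal C$.*

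*(b) If $j_2=0$ and $\varphi=0$ for $x<j_1-\delta'$, then*
$$
\chi_jP_j^{-1}\varpi_jPv\equiv\chi_j(v-\mathcal M_2v).
$$

*The same statements hold with the two coordinates exchanged.*

*Proof.* (a) Formula (3.3) is a superposition of exact plane-wave solutions. The derivative bounds follow from (3.2), the bound $\beta-\xi_2=O(|\eta|)$ and the rapid decay of $\widehat\varphi$.

For the last claim, write $\widehat\varphi$ as an integral over $x'$ and put $\eta=K\eta'$. The $\eta'$-derivative of the phase is
$$
K\big(x-x'-(y-t)(\xi_1+\eta)/\beta\big).
$$
Its modulus is at least $K$ times the distance in the statement. Integrate by parts repeatedly, using (3.2).

(b) We first solve a half-space problem. Keep only the lower layer of $\gamma$ and $\varpi$, and put $\widetilde t=t-ig(-\delta-t)$. Let $\widehat v$ and $\widehat F$ be the components of $v$ and $F=Pv$ with $x$-frequency $\xi_1+\eta$. Define
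$$
\widehat w(y)=\frac{i\zeta(\eta/K)}{2\beta}\int_{-2\delta}^\infty e^{i\beta\operatorname{sgn}(y-t)(\widetilde y-\widetilde t)}\,\varpi(t)\gamma(t)\widehat F(t)\,dt,\qquad y>-2\delta.
$$
The exponential has modulus at most one. Thus $w$ is polynomially bounded. By variation of constants, it solves $\widetilde Pw\equiv\varpi(y)F$ for the half-space operator of Lemma 3.5.

Split $\widehat v=v_++v_-$, where $v_\pm=(i\beta\widehat v\pm\widehat v\,')/(2i\beta)$. Then
$$
(e^{\mp i\beta t}v_\pm)'=\pm\frac{i}{2\beta}e^{\mp i\beta t}\widehat F.
$$
For $y\ge-\delta'$, integration by parts gives
$$
\widehat w(y)=\zeta(\eta/K)\Big(\widehat v(y)-\int_{-2\delta}^{-\delta'}e^{i\beta(y-t)}v_+(t)\psi_\beta'(t)\,dt\Big),
$$
up to a negligible boundary term at $-2\delta$. Hence $w\equiv v-\mathcal M_2v$ there.

It remains to compare $w$ with $u=P_j^{-1}\varpi_jF$ over $\operatorname{supp}\chi_j$. It suffices to do this along sequences on which $\omega$ converges. In any other direction, $F$ and $v-\mathcal M_2v$ are negligible, and so is $u$ by Lemma 3.5(ii).

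In the limiting direction, follow the line backwards from a point of $\operatorname{supp}\chi_j$ to its entry point into $I_j$. If $d=3$, the bound on $\omega_3$ keeps $x_3-j_3$ in $(-\delta',1+\delta')$. Therefore $\varpi_jF=\varpi(y)F$ near this segment. There are two cases.

- The entry point has $x>j_1-\delta$. Then $P_j=\widetilde P$ near the segment, and Lemma 3.5(ii) applies to $u-w$.
- The entry point has $x=j_1-\delta$. Then $F$ vanishes near it and near all earlier points of the line. By Lemma 3.5(ii), both $u$ and $w$ are negligible just after entry. Lemma 3.5(i) then applies to $u-w$. ∎

#### 3.3.4. The preimage of a plane wave

**Proposition 3.8.** *For $\omega\in\mathcal D$ there is a $1$-periodic function $\varrho(x,y)$, with all derivatives bounded uniformly in $K$ and $\omega$, such that $KB(\varrho e_\xi)\equiv e_\xi$. The number $\Theta=K\int_{[0,1]^2}\varrho$ satisfies*
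$$
-\operatorname{Im}\Theta\asymp K,\qquad\operatorname{Re}\Theta=\Gamma(s)+o(1),
$$
*uniformly on $\mathcal D$. The function $\Gamma$ is continuous and vanishes on $[s_*-1,s_*]$. With $\theta$ as in (2.1),*
$$
\Gamma(2)=-5\theta,\qquad\text{and}\qquad\int_2^{s_*}\frac{\Gamma(s)}{1+s^2}\,ds=1\quad\text{if }\theta=0. \tag{3.4}
$$
*In particular, $\Gamma$ is never identically zero.*

*Proof.* For $l\in\mathbb Z^2$, regarded as a shift in $(x,y)$, let $T_lv=e^{i\xi\cdot l}v(\cdot-l)$. This translation fixes $e_\xi$ and commutes with $B$.

To make a function regular, we tacitly multiply it by a product cutoff equal to $1$ on $[-3,3]^2$. This changes none of the local problems to which Lemma 3.7 is applied below. Note also that, by Lemma 3.5(ii), a source that is negligible near $\overline{I_j}$ has a negligible local solution in $I_j$.

*Step 1: sources on the vertical interfaces.* Put
$$
r_0=P(\sigma(x)e_\xi),\qquad p=\mathcal M_2(\sigma(x)e_\xi),\qquad f_*=(\chi(x+1)+\chi(x))\chi(y)\,p.
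$$
The source $r_0$ is supported in $|x|<\delta'$, so only the columns $j_1=-1,0$ contribute to $Br_0$. Since $(\chi(x+1)+\chi(x))\sigma(x)=\chi(x)$, Lemma 3.7(b) gives
$$
Br_0\equiv\chi(x)e_\xi-\sum_{l\in\mathbb Z}T_{(0,l)}f_*. \tag{3.5}
$$

*Step 2: correction of the defect $f_*$.* Put
$$
q=T_{(1,0)}\mathcal M_1T_{(-1,0)}f_*,\qquad v=f_*+\sigma(x-1)q,\qquad r_1=Pv=Pf_*+[P,\sigma(x-1)]q .
$$
Consider the wedge $\Sigma=\{x+\delta'\ge\frac32(y+\delta')\ge0\}$, which satisfies $\Sigma+\mathcal C\subset\Sigma$. By Lemma 3.7(a) and $\delta_0>0$, both $f_*$ and $\sigma(x-1)q$ are negligible outside $\Sigma$. Consequently $f_*$ and $r_1$ are negligible outside
$$
\Sigma\cap\{x\le1+\delta'\}\subset[-\delta',1+\delta']\times[-\delta',3/4].
$$
Only subdomains with $j_1\in\{-1,0,1\}$ and $j_2\in\{-1,0\}$ contribute to $Br_1$.

For these subdomains, apply Lemma 3.7(b) with the coordinates exchanged. On the entry layer $x\in j_1+[-2\delta,-\delta']$, the function $v$ is negligible if $j_1\le0$ and equals $f_*$ if $j_1=1$. The local solution is thus $v$ in the first case and $v-q$ in the second. Using $\chi(x-1)=\sigma(x-1)(1-\sigma(x-2))$, we get
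$$
Br_1\equiv(1-\sigma(y-1))(1-\sigma(x-2))\big(v-\sigma(x-1)q\big)\equiv f_*. \tag{3.6}
$$

Define $\varrho$ by
$$
K\varrho e_\xi=\sum_{l\in\mathbb Z}T_{(l,0)}r_0+\sum_{l\in\mathbb Z^2}T_lr_1 .
$$
Then (3.5) and (3.6) give $KB(\varrho e_\xi)\equiv e_\xi$. The bounds on $\varrho$ follow from Lemma 3.7(a) and the identity $P(e_\xi\varphi)=e_\xi(-\Delta\varphi-2i\xi\cdot\nabla\varphi)$.

*Step 3: the mean.* The integral of $e_{-\xi}Pf_*$ over $\mathbb R^2$ vanishes, and $\int(-\sigma''-2i\xi_1\sigma')=-2i\xi_1$. Hence
$$
\Theta=-2i\xi_1(1+J),\qquad J=\int e_{-\xi}\,q\,dy. \tag{3.7}
$$
Here $J$ is independent of $x$. Indeed, setting $\eta=0$ in the formula for $\mathcal M_1$ gives
$$
J=\int_{-2\delta}^{-\delta'}\Big(L(1+t')-\frac{i}{2\xi_1}L'(1+t')\Big)d\psi_{\xi_1}(t'),\qquad L(x)=\int\chi(y)\,e_{-\xi}\,p\,dy. \tag{3.8}
$$

To expand $p$, use
$$
\beta-\xi_2=-s\eta-\frac{(1+s^2)\eta^2}{2\xi_2}+O\Big(\frac{|\eta|^3}{K^2}\Big),\qquad
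\frac{\beta+\xi_2}{2\beta}=1+\frac{s\eta}{2\xi_2}+O\Big(\frac{\eta^2}{K^2}\Big).
$$
Replacing $\psi_\beta$ by $\psi_{\xi_2}$ in (3.3) costs $o(1/K)$, by an integration by parts in $t$ and (3.2). Write $x_*=x-s(y-t)$. For the $x,y$ occurring in (3.8), we obtain
$$
e_{-\xi}\,p=\int\Big(\sigma(x_*)-\frac{is}{2\xi_2}\sigma'(x_*)+\frac{i(1+s^2)(y-t)}{2\xi_2}\sigma''(x_*)\Big)d\psi_{\xi_2}(t)+o(1/K).
$$
This expansion may be differentiated in $x$.

Now set $x=1+t'$. The integrand vanishes for $y>1/2$, so $\chi(y)$ may be replaced by $\sigma(y)$. Define the real functions of $(t,t')$
$$
h=\int\sigma(y)\sigma(x_*)\,dy,\qquad h_1=\int(y-t)\sigma'(y)\sigma'(x_*)\,dy,\qquad h_2=\int\sigma(y)\sigma'(x_*)\,dy.
$$
They satisfy
$$
\partial_{t'}h=h_2,\qquad\partial_th=sh_2,\qquad\int\sigma(y)(y-t)\sigma''(x_*)\,dy=\frac{h_1+h_2}{s}.
$$
Since $s/\xi_2+1/\xi_1=(1+s^2)/\xi_1$, the terms containing $h_2$ cancel in (3.8). What remains is
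$$
J=\iint\Big(h+\frac{i(1+s^2)}{2\xi_1}h_1\Big)d\psi_{\xi_2}(t)\,d\psi_{\xi_1}(t')+o(1/K). \tag{3.9}
$$

As $\beta\to\infty$, the measure $d\operatorname{Re}\psi_\beta$ converges weakly to $\nu=d(\varpi_0\mathbf 1_{t>-\delta})$, a probability measure on $[-\delta,-\delta']$. The measure $\beta\operatorname{Im}\psi_\beta\,dt$ converges to a point mass of size $\theta$ at $-\delta$. Thus, for smooth $F$,
$$
\int F\,d\operatorname{Im}\psi_\beta=-\frac\theta\beta F'(-\delta)+o(1/\beta).
$$
In particular $\operatorname{Re}J=\iint h\,d\nu\,d\nu+o(1)$. Since $h\ge0$, this gives $-\operatorname{Im}\Theta\asymp K$. Moreover, $\operatorname{Re}\Theta=2\xi_1\operatorname{Im}J=\Gamma(s)+o(1)$, where
$$
\Gamma(s)=(1+s^2)\iint h_1\,d\nu\,d\nu-2\theta\int\big(s^2h_2(-\delta,t)+h_2(t,-\delta)\big)d\nu(t). \tag{3.10}
$$

*Step 4: properties of $\Gamma$.* Continuity is clear. Let $t,t'\in[-\delta,-\delta']$.

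If $s\ge s_*-1$ and $y\in\operatorname{supp}\sigma$, then $x_*\le1-s\delta_0\le-1$. Hence $h_1=h_2=0$ and $\Gamma(s)=0$.

If $s=2$ and $y\le\delta'$, then $x_*\ge1-5\delta>\delta'$. Hence $h_1=0$ and $h_2=1/2$, which gives $\Gamma(2)=-5\theta$.

Finally, $(y-t)\sigma'(x_*)=-\partial_s\sigma(x_*)$. By the last two paragraphs, for $y\in\operatorname{supp}\sigma'$ the value of $\sigma(x_*)$ is $1$ at $s=2$ and $0$ at $s=s_*$. Therefore
$$
\int_2^{s_*}h_1\,ds=\int\sigma'(y)\,dy=1 .
$$
This proves the second identity in (3.4). ∎

**Remark 3.9.** Heuristically, $1+J$ is the number of steps that a wave needs to cross one column of cells. The term $J$ comes from the cross points, and it is not real. A delay by a non-real number of steps amplifies the waves on one side of the sphere $|\xi|=K$. Neither $g$ nor $\kappa$ appears in (3.10), so the effect is not caused by reflection at the end of the PML.

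#### 3.3.5. The unstable eigenvalue

For $\xi=K\omega$, the eigenvalues of $D$ on $Y_\xi$ are
$$
D_G=2\omega\cdot G+|G|^2/K,\qquad G\in\pi\mathbb Z^d .
$$

**Lemma 3.10.** *For each nonempty open set $\mathcal U\subset S^{d-1}$ there is $a_0>0$ such that, for every large $K$, some $\omega\in\mathcal U$ satisfies*
$$
|D_G|\ge a_0\max(K^{1-d},|G|^{-5})\qquad\text{for all }G\ne0. \tag{3.11}
$$

*Proof.* If $|G|>2K+1$, then $D_G\ge2$. For the other $G$, we bound the measure of $\{\omega:|D_G|<b\}$.

For $d=3$ this measure is $O(b/|G|)$. For $d=2$ it is $O((b/|G|)^{1/2})$. When $d=2$ and $|G|\le2K-1$, it is also $O\big(b|G|^{-1}(1-|G|/2K)^{-1/2}\big)$.

With $b=a_0|G|^{-5}$, the sum over $G$ is $O(\sqrt{a_0})$. Now take $b=a_0K^{1-d}$. For $d=3$ the sum is $O(a_0)$. For $d=2$, the points with $|G|\le2K-1$ contribute $O(a_0)$, and the remaining $O(K)$ points contribute $O(\sqrt{a_0})$. For small $a_0$, the excluded sets cannot cover $\mathcal U$. ∎

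**Proposition 3.11.** *Let $\omega\in\mathcal D$ satisfy (3.11). There is $a_2>0$ such that the following holds for all sufficiently small $a_1>0$ and then all large $K$. Let*
$$
\varepsilon=\pm a_1K^{1-d},\qquad\xi'=(K+\varepsilon)\omega,\qquad e=e_{\xi'} .
$$
*In the disc $|\lambda|<a_2K^{1-d}$, the operator $(D-\lambda A)^{-1}:Y_{\xi'}\to X_{\xi'}$ has exactly one pole $\lambda_*$. The pole is simple, it is an eigenvalue of $BP$, and*
$$
\lambda_*=2K\varepsilon/\Theta+O(\varepsilon^2). \tag{3.12}
$$
*The residue is a scalar of modulus $\asymp1$ times the map $F\mapsto\ell(F)u$, where*
$$
\|u-e\|_X\lesssim|\varepsilon|,\qquad\|\ell-\langle\cdot,e\rangle\|\lesssim a_1 .
$$
*The implicit constants do not depend on $a_1$.*

*Proof.* Let $\mu=e^{i\varepsilon\omega\cdot x}$ and $u_j=KP_j^{-1}\varpi_j\varrho e_\xi$. Then
$$
KB(\varrho e)=\mu\,KB(\varrho e_\xi)-\sum_j\chi_jP_j^{-1}[P_j,\mu]u_j .
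$$
We have $\|[P_j,\mu]u_j\|_{L^2}\lesssim K|\varepsilon|$, so the last sum is $O(\varepsilon)$ in $X_{\xi'}$. Propositions 3.6 and 3.8 now give
$$
Ae=\varrho e+O(\varepsilon)\quad\text{in }Y_{\xi'}. \tag{3.13}
$$

The eigenvalues of $D$ on $Y_{\xi'}$ are
$$
D'_G=D_G+2\varepsilon+(2\varepsilon\,\omega\cdot G+\varepsilon^2)/K .
$$
For small $a_1$ and $G\ne0$, they satisfy $|D'_G|\ge|D_G|/2$. This follows from (3.11) when $|G|\le3K$, and from $D_G\ge|G|^2/(3K)$ otherwise.

Let $R$ be the inverse of $D$ on $e^\perp$, extended by $Re=0$. By (3.11), $\|R\|_{Y\to X}\lesssim K^{d-1}$. The Fourier coefficients of $\varrho$ decay rapidly, so the bound $|D_G|\ge a_0|G|^{-5}$ gives $\|R(\varrho e)\|_X\lesssim1$. With (3.13), we conclude that
$$
\|RAe\|_X\lesssim1. \tag{3.14}
$$

Choose $a_2$ so that $\|\lambda RA\|\le1/2$ on the closed disc, and put $N_\lambda=(I-\lambda RA)^{-1}$. By (3.14), $N_\lambda e=e+O(\lambda)$ in $X_{\xi'}$. Projecting the equation $(D-\lambda A)v=F$ onto $e^\perp$ and onto $e$ gives
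$$
(D-\lambda A)^{-1}F=N_\lambda RF+\Phi(\lambda)^{-1}\ell_\lambda(F)\,N_\lambda e,
$$
where
$$
\ell_\lambda(F)=\langle F,e\rangle+\lambda\langle AN_\lambda RF,e\rangle,\qquad\Phi(\lambda)=D'_0-\lambda\langle AN_\lambda e,e\rangle .
$$
By (3.13),
$$
\Phi(\lambda)=2\varepsilon-\lambda\Theta/K+O(\varepsilon^2+|\lambda|^2).
$$
Recall that $|\Theta|\asymp K$. For $a_1\ll a_2$, Rouché's theorem gives exactly one zero $\lambda_*$ in the disc. It is simple and satisfies (3.12), and $|\Phi'(\lambda_*)|\asymp1$ by Cauchy's estimate.

Take $u=N_{\lambda_*}e$ and $\ell=\ell_{\lambda_*}$. Then $Du=\lambda_*Au$, that is, $BPu=\lambda_*u$. The bound on $\ell$ follows from $|\lambda_*|\,\|R\|\lesssim a_1$. ∎

*Proof of Theorem 3.1.* By Proposition 3.8, $\mathcal D$ contains an open set on which $\Gamma=0$ and another on which $|\Gamma|\gtrsim1$. Lemma 3.10 provides a direction satisfying (3.11) in each.

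For the first direction $\arg(i\Theta)=o(1/K)$, and for the second $|\arg(i\Theta)|\asymp1/K$. Whatever the argument of $\tau$, one of the two therefore satisfies
$$
|\operatorname{Re}(\tau K/\Theta)|\ge a_3|\tau|/K,
$$
with $a_3>0$ independent of $\tau$ and $a_1$. For the appropriate sign of $\varepsilon$, (3.12) gives
$$
\operatorname{Re}(\tau\lambda_*)\le-2a_3|\tau||\varepsilon|/K+C|\tau|\varepsilon^2 .
$$
Since $|\varepsilon|\le a_1/K$, the right side is at most $-a_3a_1|\tau|K^{-d}$ once $a_1$ is small. ∎

### 3.4. Proof of the growth of the residual

*Proof of Theorem 3.2.* The box $Q_i$ meets $\operatorname{supp}\chi_j$ only if $|i-j|_\infty\le1$. Each step therefore enlarges the support of a residual by at most one layer of subdomains. For a source in a central cube of side $2$, the first $\lfloor n/4\rfloor$ steps involve no boundary subdomain. They coincide with the steps on the infinite checkerboard.

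Let $r\in Y_\xi$, and let $f$ be its restriction to such a cube. Then $r$ is a sum of translates of $f$ with unimodular coefficients. Only $O(m^d)$ of these translates affect a given period cube after $m$ steps. By the Cauchy–Schwarz inequality,
$$
\|(I-\tau PB)^mr\|_{Y_\xi}\lesssim m^{d/2}\|(I-\tau PB)^mf\|_{L^2}. \tag{3.15}
$$

(a) Let $u$ be the eigenfunction of Theorem 3.1. Then $r=Pu$ is nonzero and satisfies $PBr=\lambda r$. Apply (3.15).

(b) Put $M=\lfloor(K\log K)^2/4\rfloor$. For $d=2$, use (a) with $m=M$.

For $d=3$, take a normalized two-dimensional Bloch eigenfunction $r$ of $W$, with eigenvalue $\mu$ and $|\mu|\ge1+aK^{-2}$. Extend $r$ and its two-dimensional local solutions as constants in $x_3$. We claim that these local solutions agree with the three-dimensional ones near $\operatorname{supp}\chi_j$, up to $O(K^{-\infty})$.

In directions with $\omega_3\ne0$, functions independent of $x_3$ are negligible. So are the three-dimensional solutions, by Lemma 3.5(ii). On a line with $\omega_3=0$ that meets $\operatorname{supp}\chi_j$, the two local equations coincide, and Lemma 3.5(ii) applies to the difference. This proves the claim.

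It follows that $(W-\mu)r=O(K^{-\infty})$ in three dimensions. The identity
$$
\mu^Mr=W^Mr-\sum_{m=0}^{M-1}\mu^{M-1-m}W^m(W-\mu)r
$$
then gives
$$
1\le\big(|\mu|^{-M}+O(K^{-\infty})\big)\max_{m\le M}\|W^m\|.
$$
Since $|\mu|^{-M}\le\exp(-a\log^2K)$, the maximum exceeds every power of $K$. Apply (3.15) to a function that nearly attains it. ∎

### 3.5. Proof of divergence

Growth over a finite number of steps does not by itself bound the spectral radius from below. We use a trace that is controlled by the spectral radius and whose derivative can be computed on the infinite checkerboard.

Let $\|\cdot\|_1$ denote the trace norm. Besides the theorems of Lidskii and Weyl, we need three classical facts.

- **Determinant bound** [16, Chapter V, Theorem 5.1]. If $E$ is trace class and $\Delta(z)=\det(I-zE)$, then $|\Delta(z)|$ and $\|\Delta(z)(I-zE)^{-1}\|$ are at most $\exp(|z|\|E\|_1)$.
- **Minimum modulus** [17, Chapter I, Theorem 11]. Let $\Delta$ be entire with $\Delta(0)=1$, and let $0<\eta<1$. In $|z|\le1$, outside discs whose radii sum to at most $4\eta$,
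$$
\log|\Delta(z)|\ge-\Big(2+\log\frac{3\mathrm e}{2\eta}\Big)\log\max_{|w|=2\mathrm e}|\Delta(w)| .
$$
- **Beurling's estimate** [18]. Let $F$ be holomorphic on $|w|\le R$, with $|F|\le F_1$ and $|F(0)|>F_0>0$. Let $Z^*$ be the set of radii $r\in(0,R)$ for which $\min_{|w|=r}|F|\le F_0$. Then
$$
\log\frac{|F(0)|}{F_0}\le2\exp\Big(-\frac12\int_{Z^*}\frac{dr}r\Big)\log\frac{F_1}{F_0}.
$$

*Proof of Theorem 3.3.* Constants may now depend on $c_0$. Take $\xi'$ and $\lambda_*$ from the proof of Theorem 3.1 with $\tau=1$. Put $z_0=(1-\lambda_*)^{-1}$, and fix $\Lambda\asymp K^{-d}$ such that $|z_0|\le e^{-\Lambda}$.

Choose an integer $M\asymp n$, with $M\le n/4$, such that every subdomain within $2M+2$ cells of the centre is interior and has $c_0=1$. The hypothesis $n\ge K^{2d+2}$ gives
$$
\Lambda M\asymp nK^{-d}\ge\max(K^{d+2},\sqrt n). \tag{3.16}
$$

Use coordinates in which the cell centres are the integer points, and let $U=\{|x|<1/16\}$. This ball meets only one box $Q_j$, and $\chi_j=\varpi_j=1$ on it. Fix a nonzero even function $\phi_0\in C_c^\infty(U\setminus\{0\};[0,1])$, and put
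$$
\phi(x)=\phi_0(x)\cos(2\xi'\cdot x).
$$

Let $v_0=0$ if $n$ is odd and $v_0=(1,\dots,1)$ if $n$ is even. For any $v\in v_0+2\mathbb Z^d$ with $|v|_\infty\le M$, we can place the origin so that the centre of $\Omega$ is $v/2$. Define
$$
(Su)(x)=u(v-x),\qquad V=\phi+S\phi .
$$
The reflection $S$ commutes with $B$ and with $E_t$. The vector $v$ will be chosen in Step 3.

*Step 1: a priori bounds.* Let $t$ be complex with $|t|\le t_1=a/K$. On each $Q_j$, the coefficient $K^2c^{-2}$ differs from a positive constant of order $K^2$ by $O(K^2/n+aK)$. For small $a$ and large $K$, a Neumann series shows that Lemma 2.2 still holds.

We have $E_tu=\sum_j\chi_jw_j$, where $w_j=u-P_j^{-1}\varpi_jPu$. Each $w_j$ satisfies $\|w_j\|_{H^1_K}\lesssim K\|u\|_{H^1_K(Q_j)}$ and solves $Pw_j=0$ near $\operatorname{supp}\chi_j$. Since $K^{-|\alpha|}\partial^\alpha V$ is bounded, elliptic regularity gives
$$
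\|\chi_jw_j\|_{H^5_K}\lesssim K\|u\|_{H^1_K(Q_j)} .
$$
At $\partial\Omega$ we use odd reflection, which is possible because $g$ is affine there.

On a fixed box, the embedding $H^5_K\to H^1_K$ has trace norm $O(K^d)$. So $E_t$ is a holomorphic family of trace class operators on $H^1_0(\Omega)$, and in the $H^1_K$ norm
$$
\|E_t\|\lesssim K,\qquad\|E_t\|_1\le Cn^dK^{d+1}. \tag{3.17}
$$
The same argument gives $\|E\|_1\lesssim K^{d+1}$ on the Bloch space $Y_{\xi'}\cap H^1_{\rm loc}$.

*Step 2: the derivative of a reflected trace.* Let a dot denote $\partial_t$ at $t=0$. We have $\dot P=-K^2V$. Each of the two balls carrying $V$ meets a single subdomain, so $\dot B=K^2BVB$. Therefore
$$
\dot E=-\dot BP-B\dot P=K^2BVE .
$$
For $1\le m\le M$, put $F(t)=\operatorname{tr}(SE_t^m)$. Cyclicity of the trace and the symmetry give
$$
F'(0)=mK^2\operatorname{tr}(VSE^mB)=2mK^2\alpha_m(v). \tag{3.18}
$$
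Here $\alpha_m(v)$ is the trace on $L^2(U)$ of the map
$$
r\longmapsto\phi(x)\,(E^mBr)(v-x).
$$
By the choice of $M$, this trace can be computed on the infinite checkerboard. There it is defined for all $m\ge1$ and $v\in\mathbb Z^d$, and it vanishes for $|v|_\infty>m$.

*Step 3: one of the traces is large.* Let $\iota:L^2(U)\to Y_{\xi'}$ be the periodization $\iota r=\sum_{w\in2\mathbb Z^d}e^{i\xi'\cdot w}r(\cdot-w)$, and let $(\mathcal Lu)(x)=\phi(x)u(v_0-x)$. Then
$$
b_m:=\operatorname{tr}(\mathcal LE^mB\iota)=\sum_{w\in2\mathbb Z^d}e^{i\xi'\cdot w}\alpha_m(v_0-w). \tag{3.19}
$$
The generating function
$$
b(z)=\sum_{m\ge1}b_mz^m=\operatorname{tr}\big(\mathcal L\,zE(I-zE)^{-1}B\iota\big)
$$
extends meromorphically to $\mathbb C$. With $\lambda=1-1/z$, we have
$$
(I-zE)^{-1}B=(zK)^{-1}(D-\lambda A)^{-1}.
$$
By Proposition 3.11, $z_0$ is the only possible pole of $b$ within distance $\Lambda/8$ of $z_0$. Its residue has modulus $\asymp K^{-1}|\ell(\iota\mathcal Lu)|$. For small $a_1$,
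$$
|\ell(\iota\mathcal Lu)|\ge2^{-d}\Big|\int\phi(x)e^{-2i\xi'\cdot x}dx\Big|-Ca_1\gtrsim1,
$$
because the integral tends to $\frac12\int\phi_0$. Thus $|\operatorname{Res}_{z_0}b|\gtrsim1/K$.

Let $\Delta(z)=\det(I-zE)$ on the Bloch space. By Step 1 and the determinant bound, $\Delta$ and $\Delta b$ are entire and bounded by $\exp(CK^{d+1})$ on $|z|\le2\mathrm e$. The minimum modulus theorem, with $\eta=\Lambda/200$, gives a circle about $z_0$ of radius in $[\Lambda/16,\Lambda/8]$ on which
$$
|\Delta|\ge\exp(-CK^{d+1}\log K).
$$
This circle lies in $|z|\le e^{-3\Lambda/4}$.

Let $b^{[M]}$ be the Taylor polynomial of $b$ of degree $M$, and put $b_*=\max_{1\le m\le M}|b_m|e^{-\Lambda m/2}$. The entire function $\Delta\,(b-b^{[M]})$ vanishes to order $M+1$ at $0$. On $|z|=e^{-\Lambda/2}$ it is bounded by $\exp(CK^{d+1})(1+Mb_*)$. Apply the Schwarz lemma, divide by $\Delta$, and integrate around the circle about $z_0$. This gives
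$$
K^{-1}\lesssim\exp(CK^{d+1}\log K)\,(1+Mb_*)\,e^{-\Lambda M/4}.
$$
By (3.16), $b_*\ge e^{\Lambda M/5}$ for large $K$. The sum in (3.19) has $O(M^d)$ nonzero terms. By (3.18), we can therefore fix $m\le M$ and $v$, with $|v|_\infty\le m$, such that
$$
|F'(0)|\ge\exp(\Lambda m/2+\Lambda M/6). \tag{3.20}
$$

*Step 4: real perturbations.* Put $t_2=e^{-\Lambda M/12}$, which is much smaller than $t_1$. By (3.20) and Cauchy's estimate, there is a complex $t_0$ with $|t_0|=t_2$ and
$$
|F(t_0)|\ge\exp(\Lambda m/2+\Lambda M/12).
$$

Let $Z=\{t\in[2t_2,t_1/4]:\operatorname{spr}(E_t)\le e^{\Lambda/2}\}$. This set is closed, since the spectral radius is continuous on compact operators. The number $F(t)$ is the difference of the traces of $E_t^m$ on even and on odd functions. By the theorems of Lidskii and Weyl and by (3.17),
$$
|F(t)|\le F_0:=Cn^dK^{d+1}e^{\Lambda m/2}\qquad\text{for }t\in Z.
$$
On the whole disc $|t|\le t_1$, (3.17) gives $|F|\le F_0(CK)^M$. By (3.16), $\log(|F(t_0)|/F_0)\ge\Lambda M/13$.

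Apply Beurling's estimate on $|t-t_0|\le t_1/2$. For real $t\ge2t_2$, the function $|t-t_0|$ is at most $3t/2$ and has derivative at least $\sqrt3/2$. Hence $\int_{Z^*}dr/r\ge\frac12\int_Zdt/t$, and
$$
\frac{\Lambda M}{13}\le CM\log K\,\exp\Big(-\frac14\int_Z\frac{dt}t\Big).
$$
Since $\Lambda\asymp K^{-d}$, this gives $\int_Zdt/t\le C\log K$. The theorem follows after decreasing $a$. ∎

*Proof of Corollary 3.4.* Here $K\asymp\log k$, so part (a) follows from Theorem 3.2(a).

For (b), we construct wave speeds inductively, starting from $1$. Each is even about the centre and equals $1$ near the centre. Given one of them, apply Theorem 3.3 at a much larger $k$ in the sequence. Choose $t\notin Z$ in the interval of that theorem with $t\le\exp(-anK^{-d}/2)$. In the original variables, the increment $tV$ tends to zero in every $C^l$ norm as this $k$ tends to infinity.

At fixed $k$, the compact operator $E$ depends continuously on $c\in L^\infty$, so $\operatorname{spr}(E)>1$ is an open condition. We take the increments so small that they sum in $C^\infty$, remain in the given neighbourhood, and preserve in the limit all the inequalities $\operatorname{spr}(E)>1$ obtained earlier. Their supports lie in a fixed compact subset of the cube.

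The limit $c$ is nontrapping if it is close enough to $1$ in $C^1$. Indeed, along rays,
$$
\frac{d}{dt}(x\cdot\xi)=2c^{-2}+x\cdot\nabla c^{-2}\ge1 .
$$

Finally, let $\ell\ne0$ be a bounded functional with $\ell\circ E=\mu\ell$ and $|\mu|>1$. Then $\ell(u^{m+1}-u^m)=\mu^m\ell(Bf)$. If $\ell\circ B$ vanished on $L^2(\Omega)$, it would vanish on $H^{-1}(\Omega)$ by density. That would give $\ell\circ E=\ell$, which is false. So the iterates are unbounded for every $f$ outside the proper closed subspace $\ker(\ell\circ B)$. ∎

## 4. Relation to the numerical experiments

Our results do not conflict with the tables in [1]. The constant-coefficient scaling experiments there have $K=150$ and $n\le128$ in two dimensions, and $K=30$ and $n\le26$ in three. Thus $n/K^2<0.03$ in all of them, whereas Theorem 3.2 gives large growth only when $n\gg K^2$. We do not claim that the mechanism found here explains the divergent runs reported in [1].

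The settings also differ. Those experiments use finite elements, a cubic $k$-dependent PML profile and a piecewise linear partition of unity. They keep $kH$ fixed while the widths, measured in wavelengths, grow like $\log k$. Continued indefinitely, that rule would make subdomains overlap more than their nearest neighbours, which the covering in [1, Section 2.2] excludes. Keeping nearest-neighbour overlap with logarithmic widths requires $H\gtrsim k^{-1}\log k$, the scale treated in Corollary 3.4. Theorems 3.1, 3.2(a) and 3.3 also apply when $K$ is a large constant, so that there are $\asymp k^d$ subdomains.

## 5. Conclusion

At the PDE level and under Assumption 2.1, the stationary one-level RAS–PML iteration is unstable on sufficiently fine checkerboards. With logarithmic widths, the worst-case residual grows by at least $\exp(ak/(\log k)^{d+1})$ in a constant medium, and the iteration diverges along a sequence of wavenumbers in a fixed nontrapping medium. The identities (3.4) show that no admissible choice of PML profile, partition of unity or restriction weight removes the unstable Bloch wave.

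Several questions remain open. We have not proved convergence for $H\gg k^{-2/3}$, so the exponent $2/3$ is not shown to be sharp. For $c\equiv1$ exactly, we prove growth of the residual but do not determine the spectral radius on $\Omega$. Our results do not cover finite element discretizations or Krylov acceleration.
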